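\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fib}{\operatorname{fib}}
\newcommand{\base}{\mathcal{B}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\title{Lawful Learners Need a Lawless Part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fong and Johnson represent learners as symmetric lenses whose right legs obey no
laws, and propose versions of GetPut and PutGet that make a learner well-behaved.
Both laws pass from the parts of a network to the whole. We show that one cannot
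in general insist on PutGet for the parts, even if the whole is well-behaved. A
well-behaved quadratic lens with $n$-dimensional fibres cannot be assembled from
any number of smooth, or of semialgebraic, PutGet gates with fibres of dimension
below $n-1$. A well-behaved learner with Boolean circuits of size $O(n)$ needs
$2^{\Omega(n)}$ PutGet gates from any finite library. Others cannot be built from
that library at all, and we give a prime decomposition theorem that identifies
the obstruction. One exception removes all of these limits: with a single
constant gate, a fixed finite library of well-behaved gates builds every GetPut
learner in size linear in its circuit size.
\end{abstract}

\section{Introduction}

Learners \cite{FST19} and lenses \cite{FG07} are both meant to be assembled from
small pieces. For lenses, much of the benefit is that correctness need only be
checked on the pieces, since GetPut and PutGet survive sequential and parallel
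composition. This paper asks whether every correct system can be obtained that
way.

The question comes from the work of Fong and Johnson \cite{FJ19}. They present a
learner as a span of lenses with a constant complement left leg and a right leg
subject to no axioms. They then suggest an improvement: impose the lens laws on
learners, so as to land among the usual symmetric lenses \cite{HPW11,JR17} and
obtain algorithms that are easier to reason about. We determine how far this can
be carried out gate by gate.

For GetPut it can be carried out completely, at the cost of a constant factor in
size. Indeed all the gates but one can be made to satisfy both laws. The exception
is the gate that outputs $0$ and ignores every request.

Our main result is that this last exception cannot be removed. Over the reals, we
exhibit a well-behaved quadratic lens that has no decomposition into appreciably
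smaller PutGet gates. This covers smooth gates, and also gates defined from ReLUs,
sigmoids, arithmetic and tests. Over bits, we exhibit a well-behaved learner whose
smallest network grows from linear to exponential size when the constant is
forbidden. Finally, we show that there is no finite complete library of PutGet
gates, and construct an infinite complete library with one gate for each finite
simple group. So the lawless right legs of \cite{FJ19} are needed even for
building lawful things.

The reason is visible in Fong and Johnson's composition formula. It contains a
correction term, which sends information forwards after a request has travelled
backwards. PutGet makes that term trivial. A network then has no feedback, and it
behaves as a \emph{cascade} in the sense of Krohn and Rhodes \cite{KR65}.

\subsubsection*{Terminology and notation}

All state sets, parameter sets and feet of spans are nonempty. A \define{cube} is
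a set $\ff_2^k$. We write a Put as an action, $s\cdot b$ in place of $p(b,s)$, and
extend it to words by $s\cdot b_1b_2=(s\cdot b_1)\cdot b_2$. Matrices likewise act
on the right of row vectors, and $\one$ is the identity matrix. A \define{circuit}
is an ordinary straight-line program, in which values may be reused freely; its
size counts inputs, operations and outputs. The word \define{network} is reserved
for composites of learners or spans.

\subsubsection*{Outline}

Section~\ref{sec-spans} recalls the definitions, and Section~\ref{sec-networks}
describes the states of a network. Section~\ref{sec-constant} gives the
construction with one constant. The lower bounds are in Section~\ref{sec-main} and
the prime decomposition is in Section~\ref{sec-primes}.
Section~\ref{sec-discussion} discusses earlier work and the scope of the results.

\section{Spans and Learners}\label{sec-spans}

\begin{definition}
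A \define{lens} $S\to B$ consists of a Get $g\colon S\to B$ and a Put
$(s,b)\mapsto s\cdot b\in S$. It satisfies \define{PutGet} if $g(s\cdot b)=b$,
satisfies \define{GetPut} if $s\cdot g(s)=s$, and is \define{well-behaved} if it
satisfies both.
\end{definition}

A \define{span} from $A$ to $B$ is a pair of lenses $A\leftarrow S\to B$. The
elements of its head $S$ are its \define{states}. We keep the notation above for
the right leg, and write $h(s)$ and $q(a,s)$ for the left Get and Put. A span is
well-behaved if both legs are, and finite if its head and feet are. Its
\define{reverse} is obtained by exchanging the legs.

A \define{cover} of one span by another with the same feet is a surjection of
heads preserving both Gets and both Puts. These are the conditions (E) of
\cite[Definition 3.1]{FJ19}. Covers generate the relation of \define{equivalence},
whose classes are symmetric lenses.

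\begin{definition}
A \define{learner} $A\to B$ is a set $P$ of parameters with a lens
$P\times A\to B$. Its Get is the implementation, and the two components of its Put
are the update and the request. We identify it with the span
$A\leftarrow P\times A\to B$ in which $h(p,a)=a$ and $q(a',(p,a))=(p,a')$.
\end{definition}

A lens is a learner with one parameter value. GetPut and PutGet for a learner
refer to its right leg; they are the I-UR and UR-I laws of
\cite[Section 6.1]{FJ19}.

The \define{behaviour} of a state records the values of both Gets after each
finite sequence of left and right Puts. Identifying the states of a span $X$ that
have the same behaviour gives its \define{minimal} span $\overline X$.

\begin{lemma}\label{lem-minimal}
Every span equivalent to $X$ covers $\overline X$. If $X$ is a learner, then so is
$\overline X$, with parameter set a quotient of that of $X$.
\end{lemma}
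\begin{proof}
Covers preserve behaviours and are surjective, so equivalent spans have the same
set of behaviours. This gives the first claim. If $(p,a)$ and $(p',a')$ have the
same behaviour then $a=a'$, and a left Put shows that $(p,a'')$ and $(p',a'')$
have the same behaviour for every $a''$. This gives the second.
\end{proof}

In particular, on learners our equivalence is the one generated by surjective
reparametrisations, as in \cite[Definition 4.4]{FJ19}.

\section{Networks}\label{sec-networks}

Spans compose in parallel by cartesian product. The sequential composite
\cite[Definition 3.3]{FJ19} of $A\leftarrow S\to B$ and $B\leftarrow T\to C$ has
head $\{(s,t)\mid g(s)=h(t)\}$. Its left Put updates $s$ and then puts the new
$g(s)$ into $t$. Its right Put is
\begin{equation}\label{eq-composite}
(s,t)\cdot c=\big(s',\,q(g(s'),t\cdot c)\big),
\qquad\text{where } s'=s\cdot h(t\cdot c).
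\end{equation}
We use this formula in two cases only. For learners it is the usual composition
\cite[Theorem 5.3]{FJ19}: values are computed in a forward pass, and updates and
requests in a backward pass. The second case is the following.

\begin{definition}
A \define{gate} is a span whose feet are given as products of sets, called its
input and output wires. A \define{PutGet gate} is one whose left leg is
well-behaved and whose right leg satisfies PutGet. For a finite gate $G$, we write
$\fib(G)$ for the largest cardinality of a fibre of its right Get.
\end{definition}

PutGet learners and well-behaved spans are PutGet gates. For PutGet gates
$g(s')=h(t\cdot c)$ in \eqref{eq-composite}, and so
\begin{equation}\label{eq-simple}
(s,t)\cdot c=\big(s\cdot h(t\cdot c),\ t\cdot c\big).
\end{equation}
The composite is again a PutGet gate.

A \define{network} is a finite acyclic string diagram of gates, all learners or
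all PutGet gates, evaluated by these compositions. Wires may cross, but copying or
deleting a wire takes a gate. Replacing a gate by one that covers it gives a
network that covers the original, so equivalent gates are interchangeable.

Consider a network $A\to B$ of PutGet gates. Number them $G_1,\dots,G_m$ from the
output end, so that each output wire of $G_j$ either leaves the network or enters
a $G_i$ with $i<j$. Let $S_j$ be the head of $G_j$ and $g_j$ its right Get. Given
$t=(b,s_1,\dots,s_{j-1})$, let $\beta_j(t)$ be the tuple of values that $b$ and
the left Gets of the $s_i$ assign to the output wires of $G_j$.

\begin{lemma}\label{lem-tower}
Define sets $T_j$, with actions of the letters $b\in B$, by $T_0=B$ with
$b_0\cdot b=b$, and
\begin{equation}\label{eq-tower}
T_j=\{(t,s)\in T_{j-1}\times S_j\mid g_j(s)=\beta_j(t)\},\qquad
(t,s)\cdot b=\big(t\cdot b,\ s\cdot\beta_j(t\cdot b)\big).
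\end{equation}
Then $T_m$ is the head of the network, and the action is its right Put.
\end{lemma}
\begin{proof}
Cut the diagram so that exactly $G_1,\dots,G_j$ lie on the output side. We show by
induction that this side has head $T_j$ and the stated Put. For $j=0$ it is the
identity on $B$. To pass from $j-1$ to $j$, we precompose with $G_j$ in parallel
with some identity wires. The values on those wires are determined by
$t\in T_{j-1}$, so the new head is $T_j$, and \eqref{eq-simple} gives the Put.
\end{proof}

Thus during right Puts no gate is influenced by a gate with a larger number.

\section{One Constant}\label{sec-constant}

Let $F$ be $\ff_2$ or $\rr$. Let $\Phi$ be a finite set of operations on $F$ of
arity at most two, including the identity. We use the following learners.

\begin{itemize}
\item The \define{cell} $1\to F$ has parameter set $F$. It outputs its parameter,
and replaces it by whatever is requested.
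\item For $f\in\Phi$, the \define{shear} is the lens whose Get is the bijection
$(u,z)\mapsto(u,z+f(u))$ and whose Put is the inverse bijection. This is Toffoli's
reversible form of $f$ \cite{Tof80}.
\item Given $\theta\colon F^k\times F^k\times F\to F$ with $\theta(c,c,z)=z$, the
\define{latch} is the lens $F^k\times F\to F^k$ with $g(c,z)=c$ and
$(c,z)\cdot c'=(c',\theta(c,c',z))$. We say that it \define{reads} $c$ and
\define{absorbs} $z$. The latch with $k=0$ is the \define{discard}.
\item The \define{fork} $F^3\to F^2$ is the lens with $g(y,d_1,d_2)=(yd_1,yd_2)$.
Putting $(b_1,b_2)$ leaves the state alone if that is its current Get, and
otherwise changes it to $(1,b_1,b_2)$.
\item The \define{constant} is the lens $1\to F$ whose Get is $0$.
\end{itemize}

The first four are well-behaved. The constant satisfies GetPut but not PutGet.

\begin{theorem}\label{thm-constant}
There is a finite library, depending only on $\Phi$ and consisting of the cell,
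the shears, the fork and latches reading at most four wires, with the following
property. Let $L$ be a GetPut learner whose parameter set and feet are powers of
$F$, and whose Get and Put have circuits over $\Phi$ of size at most $\sigma$.
Then $L$ is equivalent to a network of $O(\sigma)$ library gates and one constant.
It is also equivalent to a network of $O(\sigma)$ library gates and constants with
no forks.
\end{theorem}
\begin{proof}
We prove the last claim first. For a wire $c$, write $\delta(c)$ for its requested
value minus its current value. The plan is to run the circuit for the Put on these
differences, using the chain rule for finite differences. Write $v(b,s)$ for the
value of a node $v$ of that circuit. By inserting identities we may assume that
the arguments of each node are distinct. From input to output, the network has
four stages.

\emph{Stage 1.} Cells supply the parameter, so that the state $s=(p,a)$ lies on
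wires $s_i$. A constant followed by a shear takes $u$ to $(u,f(u))$. It passes
requests on $u$ back unchanged and ignores the request on the new wire. Use such
pairs to compute $g(s)$ on fresh wires, which will be the outputs. Use them also
to compute $v^0=v(g(s),s)$ on a fresh wire for every node $v$. Give each node a
wire $c_v$, its \define{carrier}. The carriers of the input nodes $b_j$ are the
output wires, and all other carriers come from constants.

\emph{Stage 2.} Absorb each $s_i$ by a latch that reads the carrier $c_v$ of the
$i$th output node and sets $\delta(s_i)=\delta(c_v)$.

\emph{Stage 3.} Take the nodes $v=f(u)$ in reverse topological order, where $u$ is
the tuple of arguments. Absorb $c_v$ by a latch that reads the wires $u^0$ and
$c_u$ and sets
\[
\delta(c_v)=f\big(u^0+\delta(c_u)\big)-f(u^0).
\]
This vanishes when $\delta(c_u)=0$, as the definition of a latch requires.

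\emph{Stage 4.} Discard all remaining wires except the outputs.

Suppose $b$ is requested. Latches do not alter the requests on wires they read. We
claim that $\delta(c_v)=v(b,s)-v^0$ for all $v$. For the input nodes $b_j$ this is
immediate. For the input nodes $s_i$ both sides are zero, as their carriers are
discarded. For other nodes it follows inductively from Stage 3. So the request on
$s$, which Stage 1 passes back unchanged, is
\[
s+(s\cdot b)-(s\cdot g(s))=s\cdot b,
\]
by GetPut. The network is therefore $L$.

Finally, feed a fork with a constant on $y$ and cells on $d_1,d_2$. The resulting
learner $1\to F^2$ outputs $(0,0)$ for every parameter, so it covers a pair of
constants. A tree of forks thus replaces all the constants by one.
\end{proof}

Every such network satisfies GetPut, so that hypothesis is necessary. Over $\ff_2$
the theorem applies, with $\Phi=\{\mathrm{id},1,+,\times\}$, to every finite
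GetPut learner between cubes. Indeed we may map a cube onto its parameter set and
lift the Put, taking care to fix the state when the current Get is requested.

\section{The Main Result}\label{sec-main}

We now forbid the constant, and with it every other violation of PutGet.

Call a network \define{tame} if its wires and the heads of its gates are Euclidean
spaces, and either all its Gets and Puts are smooth, or all are definable in one
o-minimal expansion of the real field. The second case includes every map defined
by arithmetic, inequalities and exponentiation \cite{Wil96}, continuous or not.
The \define{width} of a gate is the largest dimension of a $C^1$ submanifold
contained in a fibre of its right Get. For a learner, this is at most the number
of its real parameters and inputs.

\begin{example}\label{eg-matrix}
Let $B$ be the space of real $n\times n$ matrices. The lens
$L_n\colon B\times\rr^n\to B$ is given by
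\[
g(b,x)=b,\qquad (b,x)\cdot b'=\big(b',\,x(\one+b'-b)\big).
\]
It is well-behaved, has width $n$, and has arithmetic circuits of size $O(n^2)$.
\end{example}

\begin{example}\label{eg-counter}
Let $N=2^n$ and identify $B=\ff_2^n$ with $\{0,\dots,N-1\}$. The learner
$K_n\colon B\times\ff_2\to B$ has parameter $x\in B$ and Get $g(x,b,y)=b$. Putting
$b$ itself changes nothing. For $b'\ne b$ we set $(x,b,y)\cdot b'=(x',b',y')$,
where
\[
x'=\begin{cases}x+1&\text{if } b'=x<N-1,\\ x&\text{otherwise,}\end{cases}
\]
and $y'=1$ exactly when $x'=N-1$. So $K_n$ waits for the labels $0,1,2,\dots$ in
turn, and reports when it has finished. It is well-behaved and has Boolean
circuits of size $O(n)$.
\end{example}

\begin{theorem}\label{thm-main}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] Every tame network of PutGet gates equivalent to $L_n$ contains a gate
of width at least $n-1$.
\item[(ii)] Every network of finite PutGet gates $G_1,\dots,G_m$ equivalent to
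$K_n$ satisfies
\[
\sum_{j=1}^m\big(\fib(G_j)-1\big)\ \ge\ 2^n-1.
\]
\end{enumerate}
\end{theorem}

By contrast, with one constant, Theorem~\ref{thm-constant} builds $L_n$ from
$O(n^2)$ well-behaved semialgebraic gates and $K_n$ from $O(n)$ well-behaved
Boolean gates, each with at most five inputs. The networks with a single gate show
that (i) is optimal to within one, and (ii) to within a constant factor.

For (i) we need two lemmas. The first is classical, and we include a proof.

\begin{lemma}\label{lem-lie}
A proper Lie subalgebra $\mathfrak h$ of the real $n\times n$ matrices that
contains $\one$ has codimension at least $n-1$.
\end{lemma}
\begin{proof}
Give the matrix unit $E_{ij}$ degree $2^i-2^j$. The bracket respects this grading,
and the units with $i\neq j$ have distinct nonzero degrees. The top-degree
components of elements of $\mathfrak h$ span a graded subalgebra $\mathfrak h'$ of
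the same dimension, containing $\one$. The off-diagonal units generate all
matrices of trace zero, so $\mathfrak h'$ omits some $E_{ij}$ with $i\ne j$. For
each of the other $n-2$ indices $k$, it also omits $E_{ik}$ or $E_{kj}$, since
their bracket is $E_{ij}$.
\end{proof}

Fix one of the two meanings of tame, and apply the word to maps as well. We use
two standard facts, for which in the definable case see \cite{vdD98}. A tame map
on an open box is $C^2$ on a dense open subset. A level set of a tame $C^2$ map of
constant rank has local tame $C^2$ parametrisations.

For a word of matrices $w=b_1\dots b_\ell$ ending in $b_\ell=0$, put $b_0=0$ and
\[
\mu(w)=(\one+b_1-b_0)\cdots(\one+b_\ell-b_{\ell-1}).
\]
Then $\mu(ww')=\mu(w)\mu(w')$, and in $L_n$ we have $(0,x)\cdot w=(0,x\mu(w))$. A
\define{family} is a tame $C^2$ map $w$ from an open box to such words, of a fixed
length, with every $\mu(w(u))$ invertible. Its \define{cone} is the map
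$\widehat w(\lambda,u)=\lambda\,\mu(w(u))$ for $\lambda>0$. Its \define{rank} is
the largest rank of the derivative of $\widehat w$. Two families are concatenated
using independent variables.

\begin{lemma}\label{lem-growth}
If $w$ has rank $k<n^2$ and $w'$ has rank at least $n^2-n+2$, then $ww'$ has rank
greater than $k$.
\end{lemma}
\begin{proof}
Suppose not. The product $\widehat w\,\widehat w'$, in independent variables,
factors through the cone of $ww'$, so its derivative has rank at most $k$
everywhere. Near a point of maximal rank, $\widehat w$ is a submersion onto a
$k$-dimensional $C^2$ submanifold $Y$ of the invertible matrices. At a point of
maximal rank of $\widehat w'$, let $z$ be its value and $D$ the image of its
derivative. Then $V=Dz^{-1}$ has codimension at most $n-2$, and varying $\lambda$
shows that $\one\in V$.

For $y\in Y$, the derivative of the product has image $(T_yY)z+yD$. The first
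summand already has dimension $k$, so $yV\subseteq T_yY$. Let $\mathfrak h$
consist of all matrices $\xi$ for which the vector field $y\mapsto y\xi$ is
tangent to $Y$. Brackets of tangent fields are tangent, so $\mathfrak h$ is a Lie
subalgebra. It contains $V$ and has dimension at most $k<n^2$, contradicting
Lemma~\ref{lem-lie}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(i)]
Suppose all widths are at most $n-2$, and take the sets $T_j$ of
Lemma~\ref{lem-tower}. Say that a family is \define{forgotten} by $t\in T_j$ if
$t\cdot w(u)$ does not depend on $u$. We show by induction on $j$ that every
$t\in T_j$ forgets a family of rank $n^2$.

For $j=0$, take the two-letter words $b\,0$ with $b$ near $\frac12\one$. Here
$\mu=\one-b^2$, whose value and derivative at $\frac12\one$ are invertible.

Now let $t\in T_j$, and let $w$ be a family of rank $n^2$ forgotten by the
projection of $t$ to $T_{j-1}$. Let $s(u)$ be the state of $G_j$ in $t\cdot w(u)$.
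By \eqref{eq-tower}, the map $s$ is tame and takes its values in one fibre of
$g_j$. Shrink the box so that $\widehat w$ has rank $n^2$ throughout, and $s$ is
$C^2$ of constant rank $d$. Locally the image of $s$ is a $d$-dimensional
submanifold of that fibre, so $d\le n-2$. A level set of $s$ has codimension $d$.
Restricting $w$ to it therefore gives a family of rank at least $n^2-n+2$ that is
forgotten by $t$.

This applies to every state of $T_j$. So we may repeat it from the state just
reached, and concatenate. Each concatenation is forgotten by $t$, and by
Lemma~\ref{lem-growth} the rank rises until it is $n^2$. This completes the
induction.

The left Get of $L_n$ is the identity, so $L_n$ is minimal, and the network covers
it by Lemma~\ref{lem-minimal}. Choose $t\in T_m$ over $(0,x)$ with $x\ne0$, and a
family $w$ of rank $n^2$ that it forgets. Then $x\mu(w(u))$ is a constant vector
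$x'$. Hence $\widehat w$ takes values in $\{y\mid xy\in\rr x'\}$. As $n\ge2$ this
is a proper linear subspace of the matrices, a contradiction.
\end{proof}

Part (ii) also disposes of the gates one at a time, now by counting.

\begin{proof}[Proof of Theorem~\ref{thm-main}(ii)]
For $0\le i\le N-2$, let $u_i$ be the word with the two letters $i$ and $N-1$. On
states of $K_n$ with Get $N-1$, it moves the parameter $i$ to $i+1$ and fixes all
other parameters.

Parameters $x<x'$ can be told apart by the bit $y$. Use $u_{x'}\cdots u_{N-2}$ if
$x'<N-1$, and any $u_i$ with $i\ne x$ otherwise. So $K_n$ is minimal, and the
network covers it. By the parameter of $t\in T_m$ we mean that of its image in
$K_n$.

A \define{ladder} of length $k$ at level $j$ consists of parameters
$x_0<\dots<x_k$, products $v_0,\dots,v_{k-1}$ of the words $u_i$, and a state
$t\in T_m$ with Get $N-1$ and parameter $x_0$, such that each $v_i$
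\begin{itemize}
\item moves $x_i$ to $x_{i+1}$ and fixes the other $x_l$, and
\item fixes the projection of $t$ to $T_j$.
\end{itemize}
The $u_i$ give a ladder of length $N-1$ at level $0$. At level $m$ every ladder
has length $0$, since $v_0$ cannot fix $t$ and move its parameter. It is therefore
enough to turn a ladder of length $k$ at level $j-1$ into one of length at least
$k-(\fib(G_j)-1)$ at level $j$.

Let $Q$ be the fibre of $T_j\to T_{j-1}$ over the projection of $t$. The $v_i$ act
on $Q$, and $1\le|Q|\le\fib(G_j)$. For $J\subseteq\{0,\dots,k-1\}$, let $r(J)$ be
the least size of $Q\cdot v$, over all products $v$ of the $v_i$ with $i\in J$,
including the empty product. Start with $J$ empty, and add one index at a time for
as long as this lowers $r$. We end with
\[
|J|\le\fib(G_j)-1,\qquad r(J\cup\{i\})=r(J)\ \text{ for all } i.
\]

Choose a product $v$ attaining $r(J)$. By appending factors we may assume it
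contains every $v_i$ with $i\in J$. Choose $\omega\ge1$ so that the $\omega$th
power of every self-map of $Q$ or of $B$ is idempotent, and put $e=v^\omega$. Then
$|Q\cdot e|=r(J)$. On the ladder, $v$ preserves order, fixes $x_l$ for
$l\notin J$, and strictly raises $x_l$ for $l\in J$. So $e$ sends $x_l$ to
$x_{l^+}$, where $l^+$ is the least index at or above $l$ that is not in $J$.

For $i<k$ outside $J$, put $v_i'=(e\,v_i\,e)^\omega$. Among the $x_l$ with
$l\notin J$, this word moves $x_i$ to the next one and fixes the rest. The image
of $Q\cdot e$ under $e\,v_i\,e$ lies in $Q\cdot e$ and has at least
$r(J\cup\{i\})=|Q\cdot e|$ elements. Thus $e\,v_i\,e$ permutes $Q\cdot e$, and its
idempotent power $v_i'$ fixes $Q\cdot e$ pointwise. The state $t\cdot e$ has
parameter $x_{0^+}$ and projects into $Q\cdot e$. Hence the $x_l$ with $l\notin J$,
the words $v_i'$ and the state $t\cdot e$ form a ladder of length $k-|J|$ at level
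$j$.
\end{proof}

\begin{remark}
Each proof uses only the states reachable from one chosen state. So the bounds
also hold for networks that are correct only after a suitable initialisation. The
constant helps because it keeps refusing requests, and a cell that merely starts
at $0$ is no substitute.
\end{remark}

\section{Prime Learners}\label{sec-primes}

We now ask what can be built over bits when size is no object. For a finite span
$X$, let $M(X)$ be the monoid of maps $s\mapsto s\cdot w$ on the head of
$\overline X$. A group \define{divides} a finite monoid if it is a quotient of a
subsemigroup that is a group. The \define{primes} of $X$ are the finite simple
groups dividing $M(X)$. They depend only on the equivalence class of $X$.

Under PutGet, a nonempty word maps all states into one fibre of the Get. A
nontrivial subgroup of $M(X)$ acts faithfully on the image of its identity
element, and that image therefore lies in one fibre.

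Let $\base$ be the finite library over $\ff_2$ consisting of the cell, the fork,
the shears for $\{\mathrm{id},1,+,\times\}$, and all latches reading at most four
wires. Its only prime is $\mathbb Z/2$. Indeed every word acts on the fork as a
constant or an idempotent, and the other gates have fibres of size at most two.

\begin{example}\label{eg-group}
For a finite group $H$, choose a cube $Q\supseteq H$ and a retraction
$\pi\colon Q\to H$, and let $C=\ff_2\times Q$. The well-behaved lens
$G_H\colon C\times Q\to C$ has $g(c,z)=c$ and
\[
(c,z)\cdot c'=\begin{cases}\big(c',\,\pi(z)\pi(d)\big)&\text{if } c'-c=(1,d),\\
(c',z)&\text{if } c'-c=(0,d).\end{cases}
\]
A word ending in $c$ acts on the fibre over $c$ either as the identity or as
$z\mapsto\pi(z)\gamma$ with $\gamma\in H$. Every $\gamma$ occurs: change $c$
successively by $(1,\gamma)$, $(0,\gamma+1_H)$ and $(1,1_H)$. So the primes of
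$G_H$ are the simple groups dividing $H$.
\end{example}

Call a set $\Sigma$ of finite simple groups \define{closed} if it contains
$\mathbb Z/2$ and every simple group that divides one of its members. Put
$\base_\Sigma=\base\cup\{G_H\mid H\in\Sigma\}$.

\begin{theorem}\label{thm-primes}
Let $\Sigma$ and $\Sigma'$ be closed.
\begin{enumerate}
\item[(i)] Every prime of a network of finite PutGet gates is a prime of one of
its gates.
\item[(ii)] A finite well-behaved learner between cubes is equivalent to a network
over $\base_\Sigma$ if and only if its primes lie in $\Sigma$.
\item[(iii)] A finite well-behaved span between cubes is equivalent to a network
of gates from $\base_\Sigma$ and reversed gates from $\base_{\Sigma'}$ if and only
if its primes lie in $\Sigma$ and those of its reverse lie in $\Sigma'$.
\end{enumerate}
\end{theorem}

By (i), any network of finite PutGet gates equivalent to $G_{\mathbb Z/p}$, for
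$p$ prime, has a gate with a fibre of size at least $p$. So \emph{no finite
library of finite PutGet gates generates the well-behaved lenses, learners or
symmetric lenses between cubes}.

We use the Krohn--Rhodes theorem in the following form; see \cite{KR65} and
\cite[Chapter II]{Eil76}. An automaton is a finite set with an action of the words
over a finite alphabet. Given monoids $M_i$ of self-maps of finite sets $Q_i$, a
\define{cascade} is an automaton on $Q_1\times\dots\times Q_r$ in which a letter
acts on coordinate $i$ by an element of $M_i$ depending only on the letter and the
earlier coordinates.

\begin{theorem}[Krohn--Rhodes]\label{thm-kr}
Let $S$ be an automaton with transition monoid $M$. Then $S$ is a homomorphic
image of a subautomaton of a cascade in which each coordinate is either a bit,
acted on by the identity and the constants, or a simple group dividing $M$, acted
on by right multiplication. Moreover, whenever $S$ is a homomorphic image of a
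subautomaton of any cascade, each simple group dividing $M$ divides one of the
$M_i$.
\end{theorem}

The necessity statements follow quickly from this. Sufficiency takes more work,
for three reasons. The coordinates of a cascade are linked by arbitrary functions,
which we must replace by lawful gates. A cascade may have meaningless states,
whereas a cover is defined on every state. And its states must be reached from the
given input and from cells. The next three lemmas address these points in turn.
Call a lens \define{built} if it is equivalent to a network over $\base_\Sigma$.

\begin{lemma}\label{lem-extension}
Let $Z$ be a cube.
\begin{enumerate}
\item[(a)] Every latch $Z\times\ff_2\to Z$ is built, from $O(\sigma)$ gates of
$\base$ if its function $\theta$ has a circuit of size $\sigma$.
\item[(b)] Let $H\in\Sigma$, let $D\subseteq Z\times Z$ miss the diagonal, and let
$\gamma\colon D\to H$. The lens $Z\times Q\to Z$ whose Get is the projection, and
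whose Put of $z'$ sends $(z,k)$ to $(z',\pi(k)\gamma(z,z'))$ if $(z,z')\in D$ and
to $(z',k)$ otherwise, is built.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z$ be the current output and $z'$ the request. We construct carriers whose
differences $\delta$ are prescribed functions of $(z,z')$. Each new carrier comes
from a cell, and is absorbed by a latch that reads wires of $Z$ and carriers
already constructed. That latch is placed on the input side of all the previous
ones.

A chain of latches taking the disjunction of the $\delta(z_i)$ gives a carrier
with difference $\tau$, where $\tau=1$ if $z\ne z'$ and $\tau=0$ otherwise. A
latch reading this carrier and the $i$th wire gives $\tau z_i$ or $\tau z_i'$.
From $\tau u$ and $\tau v$, one latch gives $\tau(u+v)$ or
$\tau uv=(\tau u)(\tau v)$. All these are legitimate latches, as the new
difference vanishes when the wires read are unchanged. Following a circuit, we
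obtain $\tau\varphi$ for any $\varphi(z,z')$, and $\tau\varphi=\varphi$ if
$\varphi$ vanishes on the diagonal.

For (a), write $\theta(z,z',k)=k+\varphi_1k+\varphi_0$, where $\varphi_0$ and
$\varphi_1$ vanish on the diagonal. Absorb $k$ by a latch reading their two
carriers. For (b), construct carriers with difference $(1,\gamma(z,z'))$ on $D$
and $0$ elsewhere, and let them run through the $C$ wires of $G_H$. In both cases,
forgetting the cells is a cover of the required lens.
\end{proof}

\begin{remark}
Part (a) shows that $K_n$ has a network of $O(4^n)$ gates over $\base$, so the
least size of such a network is $2^{\Theta(n)}$. Represent $x$ by the number of
initial ones in a string of cells $t_0\dots t_{N-2}$. When $b'\ne b$, set
$t_i'=t_0\cdots t_{i-1}\,(t_i\vee[b'=i])$ and $y'=t_0'\cdots t_{N-2}'$. This is a
composite of $N$ latches with circuits of size $O(N)$, and it covers $K_n$.
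\end{remark}

\begin{lemma}\label{lem-total}
Let $S\to B$ be a finite well-behaved lens to a cube, and suppose that the simple
groups dividing its monoid of Puts lie in $\Sigma$. Then there are a cube $Y$, a
built lens $Y\to B$, and a surjection $\phi\colon Y\to S$ preserving Get and Put.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm-kr} to $S$, with alphabet $B$, and modify the cascade
twice.

First, replace each group coordinate $v\in H$ by $k\in Q$ followed by $u\in Q$,
with $Q$ as in Example~\ref{eg-group}. Where $v$ was multiplied by $\gamma$, send
$k$ to $\pi(k)\gamma$ and leave $u$ fixed. Later coordinates use $\pi(u)\pi(k)$ in
place of $v$. We count $u$ as a string of bit coordinates. The new cascade maps
homomorphically onto the old, and we take the preimage of the subautomaton.

Second, add a first coordinate $b\in B$ recording the last letter. Keep only those
states of the subautomaton whose image in $S$ has Get $b$. By PutGet, these still
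form a subautomaton.

We now have a cascade on a cube $Y$, a subautomaton $Y_0$, and a surjection
$\phi_0\colon Y_0\to S$ preserving Get and Put. Call an initial string of
coordinates \define{viable} if it extends to a state of $Y_0$. Every $b$ is
viable, since the Get of $S$ is onto. A viable string ending just before a
coordinate $k$ stays viable whatever value of $k$ is appended, because $u$ can be
changed to keep $\pi(u)\pi(k)$ the same.

Define $\rho\colon Y\to Y_0$ by scanning the coordinates in order, and flipping a
bit coordinate exactly when the string so far would otherwise cease to be viable.
Then $\rho$ fixes $Y_0$ and never alters $b$ or any $k$. Also, each coordinate of
$\rho(y)$ depends only on that coordinate of $y$ and the earlier ones. Make $Y$ a
lens, with Get the first coordinate and Put
\[
y*b=\begin{cases}y&\text{if $b$ is the first coordinate of $y$,}\\
\rho(y)\cdot b&\text{otherwise.}\end{cases}
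\]
The surjection $\phi=\phi_0\rho$ preserves Get. It preserves Put, in the first
case by GetPut for $S$, and in the second because $\rho(y)\cdot b\in Y_0$.

Let $Z_i$ consist of $b$ and the next $i$ coordinates, so that $*$ is defined on
each $Z_i$. Make the projection $Z_i\to Z_{i-1}$ a lens as follows. To put $z'$
into $(z,k)$, replace $z$ by $z'$, and replace $k$ by the last coordinate of
$(z,k)*b'$, where $b'$ is the first coordinate of $z'$. For a bit coordinate this
lens has the form of Lemma~\ref{lem-extension}(a), and for a group coordinate that
of Lemma~\ref{lem-extension}(b). By induction on $i$, the composite $Z_i\to B$ has
Put $*$. So $Y\to B$ is built.
\end{proof}

\begin{lemma}\label{lem-weights}
For every surjection $\psi\colon Z\to Y$ of cubes there is a network over $\base$
whose implementation is $\psi$ at every parameter.
\end{lemma}
\begin{proof}
Every permutation of a cube, in parallel with one identity wire, is a composite of
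NOT, CNOT and Toffoli gates \cite[Corollary 13]{SPMH03}. These are shears. Feeding
the extra wire from a cell and discarding it, we build all permutations over
$\base$.

Let $\nu$ be the image under $\psi$ of the uniform distribution. It suffices to
build over $\base$ a lens whose Get $\psi_0\colon Z_0\to Y$ also sends the uniform
distribution to $\nu$. For then the maps $(z,z_0)\mapsto\psi(z)$ and
$(z,z_0)\mapsto\psi_0(z_0)$ have fibres of the same sizes, and so differ by a
permutation of $Z\times Z_0$. We can then supply $Z_0$ from cells, permute,
discard $Z$, and apply $\psi_0$.

A fork with one output discarded gives a bit that is $1$ on a quarter of its
inputs. So $k$ such forks give the distribution $\lambda(w)=3^{k-|w|}/4^k$ on
$W=\ff_2^k$, where $|w|$ counts ones. We seek positive dyadic rationals
$\kappa(w,y)$ with
\begin{equation}\label{eq-kernel}
\sum_y\kappa(w,y)=1,\qquad
\sum_w2^{-k}\kappa(w,y)=\frac1{|Y|},\qquad
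\sum_w\lambda(w)\kappa(w,y)=\nu(y).
\end{equation}
Given these, choose a cube $V$ and a map $\eta\colon W\times V\to Y$ sending a
proportion $\kappa(w,y)$ of $\{w\}\times V$ to $y$. By the second equation, its
fibres have equal size, so it is a permutation followed by discards. By the third,
the forks followed by $\eta$ give $\psi_0$.

We first find a positive real solution. The set $E=\{w\mid |w|<3k/8\}$ has
$\lambda$-measure $\alpha\to1$ and uniform measure $\alpha'\to0$ as $k\to\infty$.
Let $\kappa(w,-)$ be $\xi$ on $E$ and $\xi'$ elsewhere, where
\[
\alpha\xi+(1-\alpha)\xi'=\nu,\qquad \alpha'\xi+(1-\alpha')\xi'=1/|Y|.
\]
For large $k$ this system is invertible, and $\xi$ and $\xi'$ each sum to $1$.
They tend to $\nu$ and $1/|Y|$. As $\psi$ is onto, they are eventually positive.
Fix such a $k$.

Now fix $y_0\in Y$, and $w_0,w_1$ with $|w_0|=k$ and $|w_1|=k-1$. For each
$y\ne y_0$, replace the $\kappa(w,y)$ with $w\ne w_0,w_1$ by nearby dyadic
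rationals. Solve the last two equations of \eqref{eq-kernel} for the remaining two
values. All coefficients are dyadic and the determinant is $2^{-k}(3-1)4^{-k}$, a
power of two, so these values are dyadic. Define $\kappa(w,y_0)$ by the first
equation; the other two then hold for $y_0$ by summation. If the changes were
small enough, all values are still positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-primes}]
For (i), replace each gate by its minimal span. Formula \eqref{eq-tower} defines a
cascade on all of $B\times S_1\times\dots\times S_m$. Its first monoid consists of
the identity and constants, and the others are the $M(G_j)$. It has $T_m$ as a
subautomaton, which maps onto the head of the minimal span of the network. Now
apply the second half of Theorem~\ref{thm-kr}.

Necessity in (ii) follows. For (iii), note also that the reverse of a learner has
no primes, since every word acts on it as an idempotent. Apply (i) to the network
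and to its reverse, which for well-behaved gates is the network of their reverses.

For sufficiency in (ii), we may take the learner to be minimal, with head
$S=P\times A$. Let $Y\to B$ and $\phi$ be as in Lemma~\ref{lem-total}. Choose a
cube $K$ with a surjection $f\colon K\to P$. Choose
$\psi\colon K\times Y\times A\to Y$ so that each $\psi(k,-,a)$ has image
$\phi^{-1}(f(k),a)$. Then $\psi$ is onto. Compose cells for $K\times Y$, the
network of Lemma~\ref{lem-weights} for $\psi$, and the lens $Y\to B$. Send a state
of the composite to
\[
\phi\psi(k,y,a)=(f(k),a).
\]
This map is surjective and preserves both Gets and the left Put. The network for
$\psi$ satisfies PutGet, so a right Put of $b$ changes the value of $\psi$ to
$\psi(k,y,a)*b$. Hence the map preserves the right Put too, and is a cover.

For (iii), take the span minimal, with head $S$. Apply Lemma~\ref{lem-total} to
each leg, obtaining $\phi_1\colon Y_1\to S$ and $\phi_2\colon Y_2\to S$. Map a
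cube $Z$ onto their pullback, giving surjections $\psi_i\colon Z\to Y_i$ with
$\phi_1\psi_1=\phi_2\psi_2$. Lemma~\ref{lem-weights} now gives well-behaved
networks $Z\to Y_1\to A$ over $\base_{\Sigma'}$ and $Z\to Y_2\to B$ over
$\base_\Sigma$. Compose the reverse of the first with the second. A state of the
composite consists of a parameter for each and a value $z\in Z$. By the argument
just given, applied on each side, sending it to $\phi_1\psi_1(z)$ is a cover.
\end{proof}

\section{Discussion}\label{sec-discussion}

\subsection{Laws by construction}

Since \cite{FJ19}, Diskin \cite{Dis20} has shown that learning lenses with
amendment compose and retain their laws. For set-based learners, amended PutGet
holds automatically and only GetPut remains. Theorem~\ref{thm-constant} provides
generators for that class, and Theorem~\ref{thm-main} shows that nontrivial
amendments can be needed inside a network whose own amendments are trivial. Wilson
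\cite{Wil26} derives the lens laws compositionally from conditions on side
effects, and our latches are among his change-depending tagged lenses. Stevens
\cite{Ste08} studied lenses through monoids of edits. Nakano \cite{Nak21} has
sought machine models that exactly capture lawful transformations, beginning with
involutions and idempotents. We know of no earlier lower bounds on networks of
lawful lenses or learners.

Our bounds concern exact behaviour, and the sequential and parallel composition of
\cite{FJ19}. They say nothing about approximation, or about languages with further
combinators such as recursion. We also do not know whether
Theorem~\ref{thm-main}(i) holds for gates that are merely continuous.

\subsection{Links with automata}

Given Lemma~\ref{lem-tower}, Theorem~\ref{thm-primes}(i) is an application of
\cite{KR65}. What is new in parts (ii) and (iii) is that the connections, too, are
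lawful gates, and that the network is correct from every state.

Maler and Pnueli \cite{MP90} proved an exponential lower bound on the number of
states of Krohn--Rhodes cascades. Theorem~\ref{thm-main}(ii) is a bound of the
same kind, proved here for arbitrary finite components and for a target with small
circuits. Using Lie algebras to obstruct cascade decompositions goes back at least
to Krener \cite{Kre77}, for differentiable systems in continuous time. Our Puts
need be neither invertible nor continuous, so they have no Lie algebra of their
own, and we work with forgotten families instead. Knorozova and Ronca \cite{KnR24}
study the limits of cascades of recurrent neurons with particular activations. The
proof of Theorem~\ref{thm-main}(i) places no restriction on the gates beyond
tameness and width.

\section{Conclusion}

The two learner laws of \cite{FJ19} have very different costs. GetPut can be
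demanded of every gate at the price of a constant factor, and PutGet of every gate
but one. Demanding PutGet of the last gate as well rules out bounded width over
the reals. Over bits it can force exponential size, and it leaves each library
able to build only learners whose primes it already contains.

\end{document}
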